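# What the conditional autocorrelation function detects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pączek, Jelito, Pitera and Wyłomańska (2024) proposed to detect serial dependence by correlating two observations given that both lie in the same quantile interval. The known characterisations of independence by conditional correlations use a separate interval for each variable, so they do not cover this statistic. We show that, for a time-reversible series, the conditional autocorrelations at a given lag vanish only under independence. In fact, under mild conditions on the margin, the Kolmogorov distance from independence is at most of order $\delta\log(1/\delta)$, where $\delta$ is the largest standardised conditional autocorrelation. This order is sharp. Without reversibility, dependence can be invisible at every split and every lag, but adding the conditional means restores the bound. As applications, we recover the mixing rates of Markov chains and obtain a tuning-free test with a nearly optimal detection rate.

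## 1. Introduction

Pearson's correlation can vanish for strongly dependent variables, and it is undefined when variances are infinite. This has motivated many local measures of dependence, see e.g. Holland and Wang (1987), Han et al. (2016) and Medovikov (2026). One of the simplest is the ordinary correlation computed on a rectangle. Jaworski et al. (2024) proved, for regular densities, that two variables which are uncorrelated on every rectangle are independent. Tarłowski (2024) removed the regularity assumptions and showed that quadrants suffice for integrable variables.

On this basis, Pączek et al. (2024) defined the *conditional autocorrelation function* (CACF) of a stationary series with quantile function $Q$,
$$\rho_{(p,q)}(h):=\operatorname{Cor}\big(X_0,X_h\,\big|\,X_0,X_h\in[Q(p),Q(q)]\big),$$
and demonstrated its power on simulated and market data. However, the CACF uses only squares along the diagonal, whereas the proofs cited above vary one side of a rectangle with the other held fixed. Those results are also qualitative. They therefore leave open which forms of dependence the CACF detects, and how well.

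In this paper, we answer both questions. Let $H_h$ be the distribution function of $(X_0,X_h)$, with margins $F$. Let $\delta$ be the supremum over all splits of $|\rho_{(p,q)}(h)|$ multiplied by the square root of the probability of the conditioning event. If $(X_0,X_h)$ is exchangeable and $F$ is Hölder continuous with a finite moment of some positive order, we prove that
$$\sup_{x,y}|H_h(x,y)-F(x)F(y)|\le K_F\,\delta\log(e+1/\delta).\tag{1}$$
No joint density is needed, and the logarithm cannot be removed even for uniform margins. The proof shows that the square root of the probability of a square nearly satisfies the Quicksort recurrence of Hoare (1962). The logarithm is the depth of the associated random search.

Exchangeability cannot be dropped. We construct an infinite-dimensional family of series with dependent consecutive observations and identically zero CACF. The missing information is the difference of the two conditional means. Once it is included in $\delta$, inequality (1) holds without exchangeability.

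For practical use, this gives a rank test which requires no choice of split or lag and no knowledge of $F$. It detects departures from independence of order $n^{-1/2}\log^{3/2}n$, while no test can improve on $n^{-1/2}$.

Section 2 fixes the notation. Section 3 proves the main inequality and its sharpness for a generic pair. Section 4 treats time series, including Markov chains, and Section 5 studies the test.

## 2. Preliminaries

Let $(X,Y)$ have distribution function $H$ and both margins equal to $F$. We allow atoms, so that our results apply to empirical distributions. We write $\|\cdot\|_\infty$ for the supremum norm and $K$ for absolute constants which may change from line to line.

For a bounded rectangle $A$, set $\pi_A:=\mathbb P[(X,Y)\in A]$. Let $\mu_A$, $\sigma^2_A$ and $\operatorname{Cov}_A$ denote the mean, variance and covariance given $(X,Y)\in A$, and let $\rho_A$ be the corresponding correlation. Ratios with zero denominator are set to zero. For comparison, we recall the result of Jaworski et al. (2024) and Tarłowski (2024).

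**Theorem 1.** *Two random variables are independent if and only if $\rho_A=0$ for every rectangle $A=[a,b]\times[c,d]$.*

From now on, $A$ is always a square $[a,b]^2$. We define the pooled variance, the *drift* and the *pooled correlation* by
$$v_A:=\frac{\sigma_A^2(X)+\sigma_A^2(Y)}2+\frac{(\mu_A(Y)-\mu_A(X))^2}4,$$
$$\tau_A:=\frac{\mu_A(Y)-\mu_A(X)}{2\sqrt{v_A}},\qquad \rho^*_A:=\frac{\operatorname{Cov}_A(X,Y)}{v_A}-\tau_A^2.$$
Let $\nu$ be the average of the laws of $(X,Y)$ and $(Y,X)$, and let $H^*$ be its distribution function. Then $\nu(A)=\pi_A$, and $v_A$ and $\rho_A^*$ are the conditional variance and correlation under $\nu$. Thus $\rho^*_A$ centres both variables at a common mean, as the classical sample autocorrelation does. Next, we set
$$\delta:=\sup_A\sqrt{\pi_A}\,|\rho_A|,\qquad \delta^*:=\sup_A\sqrt{\pi_A}\,|\rho^*_A|,\qquad \delta^\tau:=\sup_A\sqrt{\pi_A}\,|\tau_A|.$$
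The weight reflects the fact that about $n\pi_A$ out of $n$ observations fall in $A$. If $F$ is continuous and invertible on its support, it is enough to take the suprema over the quantile sets $[Q(p),Q(q)]^2$, $0<p<q<1$.

Since $\sigma_A(X)\sigma_A(Y)\le v_A$ and $|\tau_A|\le1$, we have
$$|\rho_A^*|\le|\rho_A|+\tau_A^2,\qquad \delta^*\le\delta+\delta^\tau.\tag{2}$$
For an exchangeable pair, $\tau_A=0$ and $\rho_A^*=\rho_A$.

Finally, let $\omega(w):=\sup_x\mathbb P[x\le X\le x+w]$. We call $F$ *regular* if, for some $L,\gamma>0$, we have $\omega(w)\le Lw^\gamma$ and $\mathbb P[|X|>x]\le Lx^{-\gamma}$ for all $w,x>0$. All non-degenerate stable laws are regular.

**Remark 2 (Quasi-independence).** Koike et al. (2023) call the property $H^*=F\otimes F$ *quasi-independence*. They characterise it by the vanishing of $\operatorname{Cor}(g(X),g(Y))$ for all admissible transformations $g$. Corollary 6 characterises it by linear correlations on squares.

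## 3. Conditional correlations on squares

In this section, we bound the distance from independence in terms of $\delta^*$ and $\delta^\tau$. For a bounded measurable function $g(a,b)$, $a\le b$, we define its additivity defect at $c$ and its integrated defect by
$$D_cg(a,b):=g(a,b)-g(a,c)-g(c,b),\qquad \bar Dg(a,b):=\int_a^bD_cg(a,b)\,dc.$$
The equation $\bar Dg=0$ is the homogeneous Quicksort recurrence in continuous form. We apply these operations to
$$s(a,b):=\sqrt{\nu([a,b]^2)},$$
which is additive when $\nu$ is a product measure without atoms. First, we show that small correlations make $s$ additive on average, with a constant that does not depend on the law.

**Lemma 3.** *For all $a<b$, we have $|\bar Ds(a,b)|\le K\delta^*(b-a)$.*

*Proof.* Fix $\varepsilon>\delta^*$ and write $r:=b-a$. We use the following functions of $(a,b)$, where the $\nu$-integrals are taken over $[a,b]^2$:
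$$B:=\int(b-x)(b-y)\,d\nu,\qquad V:=\int(b-x)^2\,d\nu,$$
$$u:=\frac1s\int(b-x)\,d\nu,\qquad S:=\int_a^bs(a,t)\,dt.$$
We also need the mirror images $\tilde u:=s^{-1}\int(x-a)\,d\nu$ and $\tilde S:=\int_a^bs(t,b)\,dt$. Set
$$\theta:=\sup_{a<b}\frac{\max(|u-S|,|\tilde u-\tilde S|)}{r}\le1.$$
As $u+\tilde u=rs$, we get
$$|\bar Ds|=|(u-S)+(\tilde u-\tilde S)|\le2\theta r.\tag{3}$$
Thus, it is enough to show that $\theta\le K\varepsilon$, and we may assume $\theta>\varepsilon$. Both $\theta$ and $\delta^*$ are invariant under a common affine change of the two coordinates, including reflection.

Note that $B-u^2=s^2\rho_A^*v_A$ and $s^2v_A\le V\le rsu$. Hence
$$|B-u^2|\le\varepsilon V/s\le\varepsilon ru,\qquad|\sqrt B-u|\le\varepsilon r.\tag{4}$$

*Step 1. We show that*
$$|B-u^2|\le4\varepsilon\int_a^bS(a,t)\,dt+8\varepsilon\theta r^2.\tag{5}$$
We have $V=2\int_a^b(b-c)\,\nu([a,c)\times[a,b])\,dc$ and
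$$\nu([a,c)\times[a,b])\le s(a,b)^2-s(c,b)^2\le2s(a,b)\big(s(a,c)+D_cs(a,b)\big).$$
Consequently,
$$V/s\le4\int_a^bS(a,t)\,dt+4W,\qquad W:=\int_a^b(b-c)D_cs(a,b)\,dc.$$
By Fubini's theorem,
$$\int_a^b\big(\bar Ds(a,t)-\bar Ds(t,b)\big)dt=\int_a^b(2c-a-b)\big(s(a,c)+s(c,b)\big)dc=2W-r\bar Ds(a,b).$$
Thus (3) gives $|W|\le2\theta r^2$, and (5) follows from (4).

*Step 2. We show that*
$$S\le6\sqrt B+(3\varepsilon+\theta/2)r.\tag{6}$$
We may take $[a,b]=[0,1]$. Put $B_1:=B(0,1)$ and note that $B\le B_1$ on every subinterval. For $t\le3/4$, we have $s(0,t)\le4\sqrt{B_1}$. For $t\ge3/4$, the symmetry of $\nu$ gives
$$s(0,t)^2-s(\tfrac12,t)^2\le2\nu([0,\tfrac12)\times[0,t])\le8s(0,t)u(0,t).$$
By (4), this implies $s(0,t)\le s(\frac12,t)+8(\sqrt{B_1}+\varepsilon)$. Integrating both bounds, we get
$$S(0,1)\le5\sqrt{B_1}+2\varepsilon+S(\tfrac12,1).$$
Finally, $S(\frac12,1)\le u(\frac12,1)+\theta/2\le\sqrt{B_1}+\varepsilon/2+\theta/2$, which proves (6).

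*Step 3. We compare $u$ with $S$.* Again take $[a,b]=[0,1]$, and write $B(t)$, $u(t)$, $S(t)$ for the values on $[0,t]$. The functions $B$ and $S$ are Lipschitz and non-decreasing. Differentiating $(t-x)_+(t-y)_+$ under the integral and using symmetry, we get
$$B'=2uS'\quad\text{a.e.}$$
Let $\eta:=\sqrt{\varepsilon\theta}>\varepsilon$ and $\phi(t):=4\varepsilon\int_0^tS+8\eta^2$. By (5), we have $|B-u^2|\le\phi$.

For the upper bound, set $z:=\sqrt{B+\phi}\ge u$. Then $z'\le S'+2\varepsilon S/z$, so $(z-S)'\le2\varepsilon$ a.e. on $\{z>S\}$. Hence
$$u(1)-S(1)\le z(0)+2\varepsilon\le5\eta.\tag{7}$$

For the lower bound, set $y:=\sqrt{\max(B-\phi,\eta^2)}$. By (4) and the definition of $\theta$, we have $S\le\sqrt B+2\theta$. Therefore $\phi\le4\eta\sqrt B+16\eta^2$, and
$$B\le y^2+\phi\le17y^2+4y\sqrt B.$$
It follows that $\sqrt B\le7y$.

Let $t_0$ be the last point of $[0,1]$ with $y(t_0)=\eta$; it exists since $y(0)=\eta$. By (6), we get $S(t_0)\le45\eta+\theta/2$. On $(t_0,1]$, we have $\eta<y\le u$, so that a.e.
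$$y'=\frac{uS'-2\varepsilon S}{y}\ge S'-2\varepsilon\Big(7+\frac{2\theta}\eta\Big)\ge S'-18\eta.$$
Integrating, or using $u\ge0$ if $t_0=1$, we obtain
$$S(1)-u(1)\le\theta/2+63\eta.\tag{8}$$
By scaling and reflection, (7) and (8) apply to every interval and also to $\tilde u-\tilde S$. Thus $\theta\le\theta/2+63\sqrt{\varepsilon\theta}$, i.e. $\theta\le126^2\varepsilon$. ∎

Second, we pass from the integrated defect to the defect at a single point. We locate that point by random cuts, as in the selection algorithm of Hoare (1961).

**Lemma 4.** *Suppose that $|g(a,b)|\le\sqrt{\mathbb P[a\le X\le b]}$ and $|\bar Dg(a,b)|\le\varepsilon(b-a)$ for all $a<b$. Then, for all $a<c<b$ and $w>0$,*
$$|D_cg(a,b)|\le K\Big(\varepsilon\log\Big(e+\frac{b-a}w\Big)+\sqrt{\omega(w)}\Big).$$

*Proof.* Directly from the definition,
$$D_cg(a,b)-D_cg(t,b)=D_tg(a,b)-D_tg(a,c),\qquad a<t<c,$$
$$D_cg(a,b)-D_cg(a,t)=D_tg(a,b)-D_tg(c,b),\qquad c<t<b.$$
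Cut $I_0:=[a,b]$ at a uniformly distributed point, and let $I_1$ be the part containing $c$. Integrating the two identities gives
$$|D_cg(I_0)-\mathbb E D_cg(I_1)|=\frac{|\bar Dg(a,b)-\bar Dg(a,c)-\bar Dg(c,b)|}{b-a}\le2\varepsilon.$$
With $x:=(c-a)/(b-a)$, we also have $\mathbb E|I_1|/|I_0|=\frac12+x(1-x)\le\frac34$.

Now repeat the cut $k$ times. Since $\mathbb P[X\in I]\le\omega(w)(1+|I|/w)$ for every interval $I$, Jensen's inequality yields
$$|D_cg(a,b)|\le2k\varepsilon+\mathbb E|D_cg(I_k)|\le2k\varepsilon+3\sqrt{\omega(w)\big(1+(3/4)^k(b-a)/w\big)}.$$
It remains to take $k:=\lceil\log_{4/3}(e+(b-a)/w)\rceil$. ∎

We can now prove the main inequality.

**Theorem 5.** *Let $(X,Y)$ be any pair with equal margins. For $a<b$ and $w>0$, set*
$$\Lambda:=\log\Big(e+\frac{b-a}w\Big),\qquad\mathcal R:=\mathbb P[X\notin[a,b]]+\sqrt{\omega(w)}.$$
*Then*
$$\|H^*-F\otimes F\|_\infty\le K(\Lambda\delta^*+\mathcal R),\qquad\|H-H^*\|_\infty\le K(\Lambda\delta^\tau+\mathcal R).$$

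*Proof.* Put $p:=\mathbb P[X\notin[a,b]]$. If one of $x,y$ lies outside $[a,b)$, then both $H(x,y)$ and $H^*(x,y)$ are within $p$ of $F(x)F(y)$. By symmetry and right-continuity, it is therefore enough to consider $a<x<y<b$, where $x$ and $y$ are not atoms of $F$.

By Lemmas 3 and 4, all defects of $s$ on subintervals of $[a,b]$ are bounded by $\kappa:=K(\Lambda\delta^*+\sqrt{\omega(w)})$. As $\nu$ is symmetric,
$$2\nu([a,x]\times[a,y])=s(a,x)^2+s(a,y)^2-s(x,y)^2.$$
The numbers $s(x,y)$ and $s(a,y)-s(a,x)$ lie in $[0,1]$ and differ by at most $\kappa$. Hence
$$|\nu([a,x]\times[a,y])-s(a,x)s(a,y)|\le\kappa.\tag{9}$$
The same argument applies with $y=b$. Since $s(a,b)\ge1-2p$, it gives $|s(a,x)-F(x)|\le\kappa+4p$, and likewise at $y$. Substituting into (9), we get
$$|H^*(x,y)-F(x)F(y)|\le3\kappa+10p,$$
which proves the first bound.

For the second bound, define $g(a,b):=\mathbb E[\operatorname{sgn}(Y-X)1_A(X,Y)]$ for every square $A=[a,b]^2$. Then
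$$D_cg(a,b)=\mathbb P[a\le X<c<Y\le b]-\mathbb P[a\le Y<c<X\le b].$$
Integrating over $c$ and using $v_A\le(b-a)^2/4$, we obtain
$$|\bar Dg(a,b)|=|\mathbb E[(Y-X)1_A(X,Y)]|=2\pi_A|\tau_A|\sqrt{v_A}\le\delta^\tau(b-a).$$
Since $H(x,y)-H(y,x)$ is within $p$ of $D_xg(a,y)$, Lemma 4 completes the proof. ∎

In the following, we write $\ell(t):=t\log(e+1/t)$, with $\ell(0):=0$.

**Corollary 6.** *Let $F$ be continuous.*

1. *We have $\delta^*=0$ if and only if $H^*=F\otimes F$, and $\delta^\tau=0$ if and only if $(X,Y)$ is exchangeable. In particular, an exchangeable pair is independent if and only if it is uncorrelated on every square.*
2. *If $F$ is regular, then there is $K_F$, depending only on $L$ and $\gamma$, such that*
$$\|H^*-F\otimes F\|_\infty\le K_F\,\ell(\delta^*),\qquad\|H-F\otimes F\|_\infty\le K_F\,\ell(\delta+\delta^\tau).$$
*In particular, (1) holds for exchangeable pairs.*

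*Proof.* For the first part, let $[a,b]\uparrow\mathbb R$ and $w\downarrow0$ in Theorem 5; the converse implications are immediate. For the second part, let $t$ be $\delta^*$ or $\delta+\delta^\tau$, respectively. By the first part, we may assume $t>0$. Take $b=-a=t^{-1/\gamma}$ and $w=t^{2/\gamma}$, and use (2). ∎

Let us show that the modulus $\ell$ is optimal.

**Example 7 (Sharpness).** For small $\varepsilon>0$, we construct an exchangeable pair with uniform margins on $[-1,1]$ such that
$$\delta\le K\varepsilon,\qquad\|H-F\otimes F\|_\infty\ge\tfrac12\varepsilon\log(1/\varepsilon)-K\varepsilon.\tag{10}$$
Set $\chi(x):=(\varepsilon/x)1_{\{|x|\ge10\varepsilon\}}$ and $g_0(x,y):=(\chi(x)-\chi(y))\operatorname{sgn}(x-y)$. The row average of $g_0$ is
$$k(x):=\frac12\int_{-1}^1g_0(x,y)\,dy=\varepsilon1_{\{|x|\ge10\varepsilon\}}-\varepsilon\log\max(|x|,10\varepsilon).$$
Let $g(x,y):=g_0(x,y)-k(x)-k(y)+\frac12\int_{-1}^1 k$. This function is symmetric, has zero row integrals, and satisfies $|g|\le\frac12$ for small $\varepsilon$. Thus $f:=(1+g)/4$ is an exchangeable density with uniform margins. Since $\int k\le K\varepsilon$, we get
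$$\mathbb P[X\le0<Y]-\tfrac14=\tfrac12\varepsilon\log(1/\varepsilon)+O(\varepsilon),$$
which gives the second claim in (10).

Next, let $A=I^2$, where $I\subset[-1,1]$ has length $r$ and midpoint $m$. As $\frac18\le f\le\frac38$, both $\pi_A$ and $v_A$ are comparable to $r^2$. Moreover,
$$\pi_A\operatorname{Cov}_A(X,Y)=\int_A(x-m)(y-m)f-\frac1{\pi_A}\Big(\int_A(x-m)f\Big)^2.\tag{11}$$
The first term equals $\frac12\int\chi\psi$, where $\psi(x):=(x-m)\big((x-m)^2-r^2/4\big)1_I(x)$. The function $\psi$ is $(r^2/2)$-Lipschitz on $\mathbb R$, and $\int|\psi|\le r^4$. Therefore
$$\Big|\int\chi\psi\Big|\le\varepsilon\int_0^r\frac{|\psi(x)-\psi(-x)|}x\,dx+\frac\varepsilon r\int|\psi|\le2\varepsilon r^3.$$
Also, $\int\chi^2+\int k^2\le K\varepsilon$, so $\int_Ag^2\le K\varepsilon r$. By the Cauchy–Schwarz inequality, the second term in (11) is at most $K\varepsilon r^3$ as well. Hence $|\rho_A|\le K\varepsilon/r$, which proves (10).

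We will also need a simple bound in the opposite direction.

**Lemma 8.** *Let $(X,Y)$ take values in $[0,1]^2$. Suppose that, for every $r>0$ and all intervals $J,J'\subset[0,1]$ of length at most $r$,*
$$\big|\mathbb P[X\in J,Y\in J']-|J||J'|\big|\le\varepsilon(r+\varepsilon).$$
*Then $\delta+\delta^\tau\le K\varepsilon$.*

*Proof.* It is enough to consider $A\subset[0,1]^2$. If $A$ has side $r$, then $\sqrt{\pi_A}\le r+\varepsilon$. This settles the case $r\le K_0\varepsilon$, where $K_0$ is a large absolute constant.

Otherwise, rescale $A$ to the unit square. The conditional distribution function is then within $K\varepsilon/r$ of the uniform one. Integrating by parts, we see that the same holds for the moments of order at most two. For large $K_0$, both variances exceed $1/24$, and so $|\rho_A|+|\tau_A|\le K\varepsilon/r$. ∎

## 4. Conditional autocorrelation function and its blind spot

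In this section, $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary, and $F$ is continuous and invertible on its support. We write $\rho_A(h)$, $\rho^*_A(h)$, $\delta(h)$, etc. for the quantities attached to $(X_0,X_h)$.

For a Markov chain, $P$ denotes the transition operator on the space $L_0^2$ of centred real functions in $L^2(F)$. Its spectral radius $\lambda$ is the exponential rate of decay of the maximal correlation between $X_0$ and $X_h$.

**Theorem 9.**

1. *If $\{X_t\}$ is time-reversible, then $X_0$ and $X_h$ are independent if and only if $\rho_{(p,q)}(h)=0$ for all $0<p<q<1$.*
2. *A Markov chain, reversible or not, is i.i.d. if and only if $\rho_A^*(1)=\rho_A^*(2)=0$ for all squares $A$.*

*Proof.* The first part follows from Corollary 6. In the second part, necessity is clear. Conversely, Corollary 6 shows that $\delta^*(h)=0$ implies $P^h+(P^h)^*=0$. For $h=1$, we get $P^*=-P$. For $h=2$, we then get $P^2=0$. Hence $P^*P=0$, so $P=0$ and the chain is i.i.d. ∎

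The first part and the bound (1) cover, for instance, every non-degenerate stationary Gaussian series with added independent i.i.d. bounded or stable noise. This includes the MA(1) models of Pączek et al. (2024).

Irreversibility corresponds to a net circulation of probability between states, see Beare and Seo (2014). We now show that every small continuous circulation away from the diagonal can be hidden from the CACF by a second-order correction.

**Theorem 10.** *Let $\zeta\ne0$ be a continuous antisymmetric function on $[0,1]^2$ which has zero row integrals and vanishes near the diagonal. For all small $\varepsilon>0$, there is a stationary 1-dependent series on $[0,1]$ such that $(X_0,X_1)$ has density $1+\varepsilon\zeta+O(\varepsilon^2)$, uniformly on $[0,1]^2$, and*
$$\rho_{(p,q)}(h)=0\qquad\text{for all }0<p<q<1\text{ and all }h\ge1.$$
*The variables $X_0$ and $X_1$ are dependent.*

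*Proof.* Choose $r_0>0$ such that $\zeta(x,y)=0$ for $|x-y|\le r_0$, and let $\Delta:=\{(x,y)\in[0,1]^2:y-x\ge r_0\}$. Extend any $\sigma\in C(\Delta)$ symmetrically, and by zero to the band $|x-y|<r_0$. We look for a density proportional to $1+\varepsilon\zeta+\sigma$. Such a density has equal margins and is constant on squares of side less than $r_0$.

For $(a,b)\in\Delta$, put $r:=b-a$, $m:=(a+b)/2$ and $[\varphi]:=\int_{\Delta\cap[a,b]^2}\varphi$. The covariance on $[a,b]^2$ vanishes if and only if
$$\Gamma:=2\big(r^2+2[\sigma]\big)\,[(x-m)(y-m)\sigma]-[(x+y-2m)\sigma]^2+\varepsilon^2[(y-x)\zeta]^2$$
is zero at $(a,b)$.

For fixed $\varphi\in C(\Delta)$, the function $[\varphi]$ is $C^1$ and satisfies $\partial_a\partial_b[\varphi]=-\varphi$. It vanishes, together with its gradient, on the edge $r=r_0$. Expanding in powers of $m$, we see that $\Gamma/(2r^2)$ also vanishes to first order on this edge and has a continuous mixed derivative. Thus $\Gamma\equiv0$ is equivalent to
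$$\Phi(\sigma,\varepsilon^2):=\partial_a\partial_b\frac{\Gamma}{2r^2}=0.$$
Here $\Phi:C(\Delta)\times\mathbb R\to C(\Delta)$ is a continuous polynomial map with $\Phi(0,0)=0$. Its derivative in $\sigma$ at the origin is
$$\sigma\mapsto\partial_a\partial_b[(x-m)(y-m)\sigma]=\frac{r^2}4\sigma(a,b)+\mathcal V\sigma(a,b),$$
where $\mathcal V$ integrates $\sigma$ against bounded kernels over the triangle $\Delta\cap[a,b]^2$ and its sides $x=a$ and $y=b$.

In the equivalent norm $\sup_\Delta e^{-N(y-x)}|\sigma(x,y)|$, the operator $\mathcal V$ has norm $O(1/N)$. As $r\ge r_0$, taking $N$ large shows that the derivative is invertible. The implicit function theorem gives a solution $\sigma=O(\varepsilon^2)$. The resulting law $\mu$ is uncorrelated on every square. It has equal margins $F$ but is not symmetric, so it is not a product.

It remains to build the series. For small $\varepsilon$, the measure $\mu':=4\mu-3F\otimes F$ is a probability measure with margins $F$. Let $(V_t,W_t)$ be i.i.d. with law $\mu'$, and let $\xi_t$ be independent fair bits, independent of these pairs. Set $X_t:=W_{t-1}$ if $(\xi_{t-1},\xi_t)=(1,0)$, and $X_t:=V_t$ otherwise. This series is stationary and 1-dependent, and $(X_0,X_1)$ has law $\frac14\mu'+\frac34F\otimes F=\mu$. ∎

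The ordinary autocorrelation function of a Markov chain can miss its slowest mode. Our next result shows that the CACF finds it, even for a large class of irreversible chains.

**Theorem 11.** *Let $\{X_t\}$ be a Markov chain with regular $F$, and set $\lambda_\delta:=\limsup_{h\to\infty}\delta(h)^{1/h}$.*

1. *If the chain is reversible, then $\lambda_\delta\ge\lambda$, with equality when $F$ is uniform.*
2. *If $(X_0,X_1)$ has a bounded copula density and $\lambda<1$, then $\lambda_\delta=\lambda$.*

*Proof.* We start with the upper bounds. For a reversible chain with uniform margins, $\|P^h\|=\lambda^h$. Thus Lemma 8 applies with $\varepsilon=\lambda^h$.

In the second case, let $c_h$ be the density of $(X_0,X_h)$ with respect to $F\otimes F$, and let $\kappa_h:=\operatorname{ess\,sup}|c_h-1|$. For $h\ge2$,
$$c_h(x,y)-1=\big\langle c_1(x,\cdot)-1,\;P^{h-2}(c_1(\cdot,y)-1)\big\rangle,$$
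so $\limsup\kappa_h^{1/h}\le\lambda$. Suppose that $\kappa_h\le\frac12$. On any square, the conditional law has a density with respect to the conditioned product measure which is at least $\frac13$ and within $4\kappa_h$ of one. Comparing the first two moments, we get
$$|\rho_A(h)|+|\tau_A(h)|\le K\kappa_h.\tag{12}$$
Hence $\lambda_\delta\le\lambda$.

For the lower bounds, suppose that $\lambda_\delta<\lambda$. In the first case, $\delta^*(h)=\delta(h)$. In the second, (2) and (12) give $\delta^*(h)\le\delta(h)+K\kappa_h^2$ for large $h$, and $\lambda^2<\lambda$. In both cases, therefore, $\ell(\delta^*(h))=O(\vartheta^h)$ for some $0<\vartheta<\lambda$.

Let $\varphi=\sum_ia_i(1_{(-\infty,x_i]}-F(x_i))$ be a finite sum; such functions are dense in $L_0^2$. By Corollary 6,
$$\langle\varphi,P^h\varphi\rangle=\sum_{i,j}a_ia_j\big(H_h^*(x_i,x_j)-F(x_i)F(x_j)\big)=O(\vartheta^h).\tag{13}$$
In the first case, $P$ is self-adjoint, and (13) confines the spectral measure of $\varphi$ to $[-\vartheta,\vartheta]$. Thus $\|P\|\le\vartheta$, a contradiction.

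In the second case, $P$ is compact. Let $Z$ be the Riesz projection for its eigenvalues of modulus $\lambda$. It is non-zero and maps real functions to real functions. By (13), the function
$$z\mapsto\langle\varphi,(z-P)^{-1}\varphi\rangle=\sum_{h\ge0}z^{-h-1}\langle\varphi,P^h\varphi\rangle$$
extends analytically to $|z|>\vartheta$. Its residues there vanish, so $\langle\varphi,Z\varphi\rangle=0$. By density, this holds for all $\varphi\in L_0^2$. It fails for a non-zero $\varphi$ in the range of $Z$, which is again a contradiction. ∎

**Remark 12 (Scope of the results).** We do not know whether the unpooled CACF can vanish identically for a dependent Markov chain. In the class covered by Theorem 11(2), this could happen only if $\lambda=0$. Also, like any function of bivariate laws, the CACF cannot distinguish a pairwise independent series from an i.i.d. one.

## 5. Application to serial dependence detection

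In this section, we apply Theorem 5 directly to the data. Let $X_1,\dots,X_n$, $n\ge2$, be a sample from a series as in Section 4. Let $R_1,\dots,R_n$ be the ranks, with ties broken by time order.

For $1\le h<n$, let $\hat C_h$ be the empirical distribution function of the points $(R_t/n,R_{t+h}/n)$, with indices taken modulo $n$. Its two margins coincide. Denoting its coefficients by $\hat\delta(h)$ and $\hat\delta^\tau(h)$, we set
$$T_n:=\max_{1\le h<n}\big(\hat\delta(h)+\hat\delta^\tau(h)\big).$$
Thus $T_n$ scans the sample CACF and the sample drift of the ranks over all splits and lags.

Fix $\alpha\in(0,1)$. We reject the i.i.d. hypothesis if $T_n>t_n$, where $t_n$ is the $(1-\alpha)$-quantile of $T_n$ for a uniformly random permutation. This test has level at most $\alpha$ for every $n$ and $F$. Below, $C_h$ is the copula of $(X_0,X_h)$, $\Pi(u,v):=uv$, and $\beta(k)$ are the $\beta$-mixing coefficients of the series.

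**Theorem 13.**

1. *For every sample and every lag, $\|\hat C_h-\Pi\|_\infty\le K(T_n\log n+n^{-1/2})$.*
2. *For all large $n$, we have $t_n\le K\sqrt{(\log n)/n}$.*
3. *The test is consistent against every ergodic series which is not pairwise independent.*
4. *Fix $L\ge1$ and $h_0\in\mathbb N$. For a large enough absolute constant $K$, the power tends to one uniformly over all series with $\beta(k)\le Le^{-k/L}$, $k\ge1$, and*
$$\max_{1\le h\le h_0}\|C_h-\Pi\|_\infty\ge Kn^{-1/2}\log^{3/2}n.$$
*If the right-hand side is replaced by $o(n^{-1/2})$, every level $\alpha$ test has worst-case power at most $\alpha+o(1)$.*

*Proof.* For the first part, apply Theorem 5 and (2) to $\hat C_h$, with $[a,b]=[0,1]$ and $w=1/n$. Here $\omega(w)\le2/n$, and the margins are within $1/n$ of the uniform distribution function.

For the second part, let $U_t:=F(X_t)$ be i.i.d., and set $\varepsilon_n:=\sqrt{(\log n)/n}$. For a given $h$, each pair $(U_t,U_{t+h})$ shares a variable with at most two others. Thus the pairs split into three classes, each consisting of independent uniform points of $[0,1]^2$.

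Apply Bernstein's inequality in each class, and take a union bound over all lags and all rectangles with vertices in $\{0,1/n,\dots,1\}^2$. With probability at least $1-3n^{-2}$, the empirical mass of every such rectangle of area $q$ differs from $q$ by at most $K\varepsilon_n(\sqrt q+\varepsilon_n)$. On this event, the rectangles $[0,j/n]\times[0,1]$ show that $\max_t|R_t/n-U_t|\le K\varepsilon_n$.

Now let $J,J'$ have length at most $r$. The number of rank pairs in $J\times J'$ lies between the numbers of $U$-pairs in two grid rectangles, obtained by shrinking and enlarging the sides by $O(\varepsilon_n)$. Their areas differ from $|J||J'|$ by at most $K\varepsilon_n(r+\varepsilon_n)$. Lemma 8 then gives $T_n\le K\varepsilon_n$, which proves the second part.

Next, for a general series and a fixed $h$, let $G_n$ be the empirical distribution function of the pairs $(U_t,U_{t+h})$. We have $\max_t|R_t/n-U_t|\le\|G_n-C_h\|_\infty$, and $C_h$ is 1-Lipschitz in each variable. Hence $\|\hat C_h-C_h\|_\infty\le3\|G_n-C_h\|_\infty$. By the first two parts, whenever $n$ is large and the test does not reject,
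$$\|C_h-\Pi\|_\infty\le3\|G_n-C_h\|_\infty+Kn^{-1/2}\log^{3/2}n.\tag{14}$$
For an ergodic series, $G_n\to C_h$ almost surely at all rational points. The convergence is uniform, since $C_h$ is continuous. This proves the third part.

For the fourth part, split the indices $t\le n-h$ into residue classes modulo $j:=h+\lceil2L\log n\rceil$. In each class, the joint law of the pairs is within total variation distance $n\beta(j-h)\le L/n$ of an i.i.d. law. For $m$ i.i.d. bivariate observations, the expected uniform error of the empirical distribution function is at most $K/\sqrt m$, see Kiefer (1961). Thus, uniformly over the class,
$$\mathbb E\|G_n-C_h\|_\infty\le K\sqrt{j/n}+(L+2h)/n=O(\varepsilon_n).$$
Markov's inequality and (14) prove the claim about the power.

Finally, we use the standard two-point argument. Consider the stationary Markov chain on $[0,1]$ with transition density $1+\vartheta(2u-1)(2v-1)$, for small $\vartheta>0$. It satisfies $\beta(k)\le\vartheta^k$ and $\|C_1-\Pi\|_\infty=\vartheta/16$. The Kullback–Leibler divergence of $n$ observations from the i.i.d. uniform law is at most $n\vartheta^2/9$. By Pinsker's inequality, any level $\alpha$ test has power at most $\alpha+\vartheta\sqrt{n/18}$, which proves the last claim. ∎

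The statistic $\|\hat C_h-\Pi\|_\infty$ is the serial Kolmogorov-type version of the statistic of Blum et al. (1961); see also Skaug and Tjøstheim (1993). By the first part of Theorem 13, conditional moments of order at most two on diagonal squares control it on every data set, up to a logarithmic factor and an error of order $n^{-1/2}$.
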